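# Sharp multiplier estimates for a penalty approach to a discretized double obstacle problem with derivative constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a power penalty equation, with parameters $\lambda$ and $k$, for the Karush-Kuhn-Tucker system of a continuous mapping $f$ under the constraints $-b\le Ax\le c$. The known rate for the multipliers is $\mathcal O(\lambda^{-k\gamma/(\xi-1)})$, for $\xi$-monotone, $\gamma$-Hölder $f$ and $A$ of full row rank. We prove that the distance from the penalty multipliers to the exact multiplier set has exact order $\lambda^{-k}$, for any $A$, when $f$ satisfies an angle condition along each single direction. This condition implies monotonicity, but it requires no $\xi$-monotonicity, Hölder continuity or potential, and discrete $p$-Laplacians satisfy it. It is also necessary if the estimate is to hold for every $A$, uniformly in the load and the bounds. For separable monotone mappings we find the best constant, which is 2 on every uniform mesh for one-dimensional slope constraints. For $\xi$-monotone, locally $\gamma$-Hölder gradients of convex functions, we replace the exponent $\gamma/(\xi-1)$ by $\gamma\xi/((1+\gamma)(\xi-1))$ and show that the new exponent is optimal.

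**Keywords.** Double obstacle problem, mixed complementarity problem, power penalty method, Lagrange multipliers, monotone mappings, convergence rates.

## 1 Introduction

Bounds on the derivatives of an unknown function occur in shape-preserving approximation, in plasticity and in option pricing with transaction costs (see [14] and its references). After discretization, such models take the form

$$\min_{x\in\mathbb R^m}F(x)\quad\text{subject to}\quad -b\le Ax\le c, \tag{1.1}$$

where $A$ is a nonzero $n\times m$ matrix and $b+c>0$ componentwise. We place no restriction on $n$ or on the rank of $A$. This matters in practice, because a discrete gradient with Dirichlet data has more rows than columns, even in one dimension. As $Ax=c$ may then be unsolvable, we do not reduce (1.1) to the case $c=0$.

With $f=\nabla F$, the Karush-Kuhn-Tucker (KKT) conditions of (1.1) are as follows.

**Problem 1.1** Find $u=(x,y,z)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n$ such that

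$$f(x)-A^\top y+A^\top z=0,\qquad y\le0,\quad z\le 0,\qquad -b\le Ax\le c,$$
$$y^\top(c-Ax)=0,\qquad z^\top(b+Ax)=0 .$$

We also allow mappings $f$ that are not gradients.

Power penalty methods have been analysed for linear and mixed complementarity problems [15, 8], for obstacle problems with one-sided or nonlinear constraints [13, 17], for linearly constrained and monotone problems [2], and for double obstacle problems with $M$-matrices [16]. The closest work is that of Wang [14], who introduced the penalty equation studied below. He assumes that $\operatorname{Rank}(A)=n$ and that $f$ is continuous and $\xi$-monotone, that is,

$$(x_1-x_2)^\top(f(x_1)-f(x_2))\ge\alpha\|x_1-x_2\|^\xi \tag{1.2}$$

with $\alpha>0$. His Theorem 3.1 gives $\|x-x_\lambda\|=\mathcal O(\lambda^{-k/(\xi-1)})$, together with convergence of the multipliers at no stated rate. His Corollary 3.1 gives the multiplier rate $\mathcal O(\lambda^{-k\gamma/(\xi-1)})$ for $\gamma$-Hölder $f$. The constants may depend on $k$ and on the dimensions. We know of no sharper multiplier estimate for this equation.

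The range in [14] is $1<\xi\le2$. However, (1.2) cannot hold on a segment when $\xi<2$: dividing the segment into $N$ equal parts improves $\alpha$ by the factor $N^{2-\xi}$. We therefore take $\xi\ge2$. The arguments of [14] extend to $\xi>2$ and to local Hölder continuity, so we regard the two rates above as known in these cases too.

The bound of [14] reaches the order $\lambda^{-k}$ for the multipliers only when $f$ is strongly monotone and Lipschitz. In this work we determine the mappings for which this order holds.

- An angle condition along single directions gives the exact order $\lambda^{-k}$ for every $A$, however slowly $x_\lambda$ converges (Theorem 3.1).
- The condition is necessary for an estimate that holds for every $A$, uniformly in the load and the bounds (Theorem 3.2).
- For locally Hölder gradients of convex functions, which may violate the condition, we obtain the optimal exponent (Corollary 3.1 and Example 4.3).
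- For separable monotone mappings we obtain the optimal constant (Theorem 3.3).

Let $\|\cdot\|$ denote the Euclidean norm, and set

$$E=\begin{pmatrix}A\\-A\end{pmatrix},\qquad q=\begin{pmatrix}c\\b\end{pmatrix},\qquad v=\begin{pmatrix}y\\z\end{pmatrix},\qquad X=\{x:Ex\le q\}.$$

Problem 1.1 then reads

$$f(x)=E^\top v,\qquad v\le0,\qquad Ex\le q,\qquad v^\top(q-Ex)=0. \tag{1.3}$$

Let $S$ be the set of $x$-components of its solutions. Since $X$ is a polyhedron, $S$ is the solution set of the variational inequality for $f$ on $X$. For $x\in S$, let $\mathcal M(x)$ be the set of all $v$ satisfying (1.3). If $\operatorname{Rank}(A)=n$, then $\mathcal M(x)$ is a single point, because $y-z$ is determined and $y_jz_j=0$ for all $j$.

We use the following assumptions. The first holds throughout, and the other two are invoked where needed.

**A1.** $f$ is continuous on $\mathbb R^m$.

**A2.** $f$ is monotone on $X$.

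**A3.** $S$ is non-empty and bounded.

Assumption A3 holds if $X\neq\emptyset$ and either $A$ is injective or $f$ is $\xi$-monotone on $X$ [4, Chapter 2]. In particular, the hypotheses of [14] imply A1–A3.

**Definition 1.1** Let $U\subset\mathbb R^l$ be open and convex, and let $\kappa:\mathbb R^l\to(0,\infty)$ be any function. A continuous mapping $w:U\to\mathbb R^l$ is *$\kappa$-acute* on $U$ if

$$\|w(s+te)-w(s)\|\le\kappa(e)\,e^\top\big(w(s+te)-w(s)\big) \tag{1.4}$$

whenever $e\in\mathbb R^l$, $t>0$ and $s,s+te\in U$. It is *directionally acute* if it is $\kappa$-acute for some $\kappa$.

The function $\kappa$ need not be bounded on the unit sphere. When it is bounded there, (1.4) is the $\delta$-monotonicity studied by Kovalev [9]. Unboundedness is needed even for $w(s)=(s_1^3,s_2)$, as one sees by comparing $s=0$ with $s=(t,t^2)$ for small $t$.

**Lemma 1.1** *The following mappings are directionally acute:*

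(a) *continuous non-decreasing functions of one variable;*

(b) *strongly monotone Lipschitz mappings, and $s\mapsto\|s\|^{p-2}s$ for $1<p<\infty$;*

(c) *products $(w_1(s_1),\dots,w_r(s_r))$ and sums of directionally acute mappings, and $s\mapsto B^\top w(Bs)$ for directionally acute $w$ and any matrix $B$.*

PROOF. For (a), take $\kappa(e)=1/|e|$ when $e\ne0$. For a strongly monotone mapping with modulus $\alpha$ and Lipschitz constant $\beta$, take $\kappa(e)=\beta/(\alpha\|e\|)$. The Jacobian of $\|s\|^{p-2}s$ at $s\ne0$ is symmetric positive definite, with condition number at most $\max\{p-1,1/(p-1)\}$. Integrating it along a segment gives (1.4). In (c), take respectively $\max_i\kappa_i(e_i)$, $\max_i\kappa_i(e)$ and $(1+\|B\|)\kappa(Be)$. $\square$

## 2 The penalty equation and existence of solutions

Write $[t]_+=\max\{t,0\}$ and $[t]_-=[-t]_+$. These operations and all powers act componentwise. The equation of [14], written for general $c$, is the following.

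**Problem 2.1** Given $\lambda>0$ and $k>0$, find $u_\lambda=(x_\lambda,y_\lambda,z_\lambda)$ such that

$$f(x_\lambda)-A^\top y_\lambda+A^\top z_\lambda=0,\qquad Ax_\lambda-c+\lambda[y_\lambda]_+^{1/k}=0,\qquad -Ax_\lambda-b+\lambda[z_\lambda]_+^{1/k}=0 .$$

With $v_\lambda=(y_\lambda,z_\lambda)$ and $a(s)=\big((q-Es)/\lambda\big)^k$ for $s\in X$, this is equivalent to

$$x_\lambda\in X,\qquad f(x_\lambda)=E^\top v_\lambda,\qquad [v_\lambda]_+=a(x_\lambda). \tag{2.1}$$

The vector $-[v_\lambda]_-$ is non-positive and complementary to $q-Ex_\lambda$. Hence (2.1) is the KKT system of the variational inequality

$$\big(f(x_\lambda)-E^\top a(x_\lambda)\big)^\top(s-x_\lambda)\ge0\qquad\forall s\in X. \tag{2.2}$$

Conversely, if $x_\lambda\in X$ solves (2.2) with multiplier $\nu\le0$, then $v_\lambda=a(x_\lambda)+\nu$ satisfies (2.1). The method is thus a regularization of Browder–Tikhonov type, and the next proof follows the usual arguments for such schemes [4, Chapter 12]. Put $\bar\varepsilon=(\|b+c\|_\infty/\lambda)^k$.

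**Theorem 2.1** *Under A2 and A3, Problem 2.1 has a solution for all $\lambda,k>0$. The points $x_\lambda$ with $\bar\varepsilon\le1$ form a bounded set, and their cluster points as $\bar\varepsilon\to0$ belong to $S$.*

PROOF. By Minty's lemma, a point $x\in X$ lies in $S$ if and only if $f(s)^\top(x-s)\le0$ for all $s\in X$. Fix $\bar x\in S$. For $\tau\ge0$, let $S_\tau$ consist of the points $x'\in X$ such that

$$f(s)^\top(x'-s)\le\tau\quad\text{for all } s\in X \text{ with }\|s-\bar x\|\le\|x'-\bar x\|.$$

This set is bounded. Otherwise there are $x_i\in S_\tau$ with $\|x_i\|\to\infty$ and $x_i/\|x_i\|\to e$. Then $Ae=0$ and $f(s)^\top e\le0$ for all $s\in X$. Minty's lemma gives $\bar x+te\in S$ for all $t\ge0$, contrary to A3.

For $s,x'\in X$ we have $|a(x')^\top E(s-x')|\le\tau:=\bar\varepsilon\|b+c\|_1$. Restrict (2.2) to the intersection of $X$ with the closed ball of centre $\bar x$ and radius $R$. The restricted problem has a solution $x'$, since its mapping is continuous and its set is compact and convex. By A2,

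$$f(s)^\top(x'-s)\le f(x')^\top(x'-s)\le\tau \tag{2.3}$$

for every $s$ in this intersection, so $x'\in S_\tau$. For large $R$ the point $x'$ is therefore interior to the ball, and it solves (2.2).

Every solution of (2.2) satisfies (2.3) for all $s\in X$. This gives the boundedness, and Minty's lemma gives the assertion about cluster points. $\square$

## 3 Convergence

In this section $x$ is any point of $S$ and $u_\lambda$ is any solution to Problem 2.1. For $s\in X$ let $\rho(s)=\|q-Es\|_\infty$, so that

$$\tfrac12\|b+c\|_\infty\le\rho(s)\le\|b+c\|_\infty . \tag{3.1}$$

We define

$$\lambda_e=\lambda/\rho(x),\qquad \varepsilon=\lambda_e^{-k},\qquad \mathcal E_\lambda=\operatorname{dist}(v_\lambda,\mathcal M(x)).$$

Following [14], we call $\lambda_e$ the effective penalty constant, although our definition is different. We abbreviate $d=x-x_\lambda$ and $a=a(x)$, and note that $0\le a_j\le\varepsilon$.

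The first lemma selects a multiplier whose error has a useful sign pattern. It takes the place of the rank condition and of Hoffman's error bound [7].

**Lemma 3.1** *There exist $v\in\mathcal M(x)$ and $\tilde d\in\mathbb R^m$ such that $\pi=v_\lambda-v-a$ satisfies*

$$f(x)-f(x_\lambda)+E^\top\pi=-E^\top a \tag{3.2}$$

*and, for $d_\eta=d+\eta\tilde d$ and all sufficiently small $\eta>0$,*

$$\pi_j\ne0\ \Longrightarrow\ \pi_j(Ed_\eta)_j>0 . \tag{3.3}$$

*Consequently,*

$$d^\top(f(x)-f(x_\lambda))\le\varepsilon\|Ad\|_1 . \tag{3.4}$$

PROOF. Let $\sigma=q-Ex$ and $\sigma'=q-Ex_\lambda$, so that $Ed=\sigma'-\sigma$. Put $Y_j=(-\infty,0]$ if $\sigma_j=0$, and $Y_j=\{0\}$ otherwise. Then $\mathcal M(x)=\{v\in\prod_jY_j:E^\top v=f(x)\}$.

Let $v$ be the Euclidean projection of $\hat v=v_\lambda-a$ onto this polyhedron. Equation (3.2) follows from (1.3) and (2.1). The optimality conditions for the projection provide a vector $\tilde d$ with

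$$v_j=\Pi_{Y_j}\big(\hat v_j-(E\tilde d)_j\big)\quad\text{for all } j,$$

where $\Pi$ denotes projection. We have $\pi=\hat v-v$, and there are three cases.

*Case 1.* $(Ed)_j>0$. Then $\sigma'_j>\sigma_j\ge0$, so $(v_\lambda)_j=(\sigma_j'/\lambda)^k>a_j$. As $v_j\le0$, we get $\pi_j>0$.

*Case 2.* $(Ed)_j<0$. Then $\sigma_j>0$, so $v_j=0$. Also $(v_\lambda)_j\le(\sigma_j'/\lambda)^k<a_j$. Hence $\pi_j<0$.

*Case 3.* $(Ed)_j=0$. If $\sigma_j>0$, then $\hat v_j=0$. If $\sigma_j=0$, then $\hat v_j=(v_\lambda)_j\le0$. In both situations $\hat v_j\in Y_j$. Since $\Pi_{Y_j}$ is non-decreasing and fixes $\hat v_j$, the inequality $\pi_j\neq0$ implies $\pi_j(E\tilde d)_j>0$.

These cases prove (3.3), and they also show that $\pi^\top Ed\ge0$. Multiplying (3.2) by $d^\top$ now gives (3.4), because

$$-a^\top Ed=\sum_{i=1}^n(a_{n+i}-a_i)(Ad)_i\le\varepsilon\|Ad\|_1.\qquad\square$$

For $\kappa:\mathbb R^l\to(0,\infty)$, consider the closed convex cone of matrices

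$$\mathcal C(\kappa)=\{J\in\mathbb R^{l\times l}:\ \|Je\|\le\kappa(e)\,e^\top Je\ \text{ for all }e\}.$$

The next lemma passes from single directions to arbitrary subspaces. For positive diagonal matrices it is the boundedness of scaled projections, due to Dikin, Stewart [11] and Todd [12]. Forsgren and Sporre [5] extended that result to non-negative combinations of finitely many symmetric positive semidefinite matrices. Here the matrices need not be symmetric, and the cone need not be finitely generated.

**Lemma 3.2** *For every subspace $V\subset\mathbb R^l$, with orthogonal projector $P_V$, there is a constant $C=C(V,\kappa)$ such that*

$$\|Js\|\le C\|P_VJs\|\qquad\forall J\in\mathcal C(\kappa),\ s\in V .$$

PROOF. We use induction on $\dim V$, the case $V=\{0\}$ being trivial. Suppose that the assertion holds for all proper subspaces of $V$ but fails for $V$. Then there are $J_i\in\mathcal C(\kappa)$ and $s_i\in V$ with

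$$\|J_is_i\|=1,\qquad r_i:=P_VJ_is_i\to0 .$$

Let $\Lambda_i=\|J_iP_V\|>0$. Passing to a subsequence, we have $J_iP_V/\Lambda_i\to K$, where $K=KP_V\ne0$ and

$$\|Ke\|\le\kappa(e)\,e^\top Ke\qquad\forall e\in V. \tag{3.5}$$

The space $V_0=V\cap\ker K$ is a proper subspace of $V$. Let $V_1$ be its orthogonal complement in $V$, and let $P_0,P_1$ be the corresponding projectors. Inequality (3.5) has two consequences.

First, $e^\top Ke>0$ for nonzero $e\in V_1$. By compactness there is $\theta_0>0$ with $e^\top Ke\ge2\theta_0\|e\|^2$ on $V_1$.

Second, for $e\in V$, $e_0\in V_0$ and all real $t$,

$$0\le(e+te_0)^\top K(e+te_0)=e^\top Ke+t\,e_0^\top Ke .$$

Hence $e_0^\top Ke=0$, and so $P_0K=0$.

Write $s_i=s_i^0+s_i^1$ with $s_i^0\in V_0$ and $s_i^1\in V_1$, and put $\tau_i=\Lambda_i\|s_i^1\|$. Since $P_0K=0$, we have $\|P_0J_is_i^1\|=o(1)\tau_i$. The induction hypothesis for $V_0$ gives

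$$\|J_is_i^0\|\le C_0\|P_0J_is_i^0\|=C_0\|P_0r_i-P_0J_is_i^1\|\le C_0\|r_i\|+o(1)\tau_i .$$

For large $i$, the coercivity of $K$ on $V_1$ gives

$$\theta_0\tau_i\le\|P_1J_is_i^1\|\le\|r_i\|+\|J_is_i^0\|\le(1+C_0)\|r_i\|+o(1)\tau_i .$$

Thus $\tau_i\to0$, and then $J_is_i^0\to0$. This contradicts $1=\|J_is_i\|\le\tau_i+\|J_is_i^0\|$. $\square$

Our main result allows $f$ to be split into a directionally acute part and a remainder. Let $B$ be an $l\times m$ matrix, let $w$ be $\kappa$-acute on $U\subset\mathbb R^l$, and suppose that

$$f(s)=B^\top w(Bs)+f_0(s)\qquad\text{whenever }Bs\in U. \tag{3.6}$$

The choice $B=I$, $U=\mathbb R^m$, $w=0$, $f_0=f$ is always available.

**Theorem 3.1** *Let $A$ have arbitrary rank, let $x\in S$, and let $u_\lambda$ solve Problem 2.1.*

(i) *If (3.6) holds and $Bx,Bx_\lambda\in U$, then*

$$\mathcal E_\lambda+\|w(Bx)-w(Bx_\lambda)\|\le C\big(\lambda_e^{-k}+\|f_0(x)-f_0(x_\lambda)\|\big), \tag{3.7}$$

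*where $C$ depends only on $A$, $B$ and $\kappa$. In particular, if $f_0$ is constant, then*

$$2^{-k}\lambda_e^{-k}\le\mathcal E_\lambda\le C\lambda_e^{-k}. \tag{3.8}$$

*The lower bound in (3.8) holds for every $f$.*

(ii) *If $f$ satisfies (1.2) on $X$, then*

$$\|x-x_\lambda\|\le\Big(\frac{\sqrt n\,\|A\|}{\alpha}\Big)^{1/(\xi-1)}\lambda_e^{-k/(\xi-1)}. \tag{3.9}$$

(iii) *Under A2 and A3, the distance from $u_\lambda$ to the solution set of Problem 1.1 tends to zero as $\bar\varepsilon\to0$.*

PROOF. (i) Put $\Delta w=w(Bx)-w(Bx_\lambda)$. We first find matrices $J_i\in\mathcal C(\kappa)$ with

$$J_iBd\to\Delta w. \tag{3.10}$$

Convolve $w$ with non-negative mollifiers of shrinking support. The resulting smooth mappings $w^{(i)}$ are defined near the segment $[Bx_\lambda,Bx]$, and they satisfy (1.4) there by the triangle inequality. Dividing (1.4) by $t$ and letting $t\to0$ shows that their Jacobians lie in $\mathcal C(\kappa)$. Let $J_i$ be the average of the Jacobian of $w^{(i)}$ over the segment. Then $J_i\in\mathcal C(\kappa)$ and $J_iBd=w^{(i)}(Bx)-w^{(i)}(Bx_\lambda)$, which proves (3.10).

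Take $v,\pi,d_\eta$ from Lemma 3.1. By (3.3), for small $\eta>0$ there is a non-negative diagonal matrix $D_\eta$ with $D_\eta Ed_\eta=\pi$. By the proof of Lemma 1.1(a) and (c), the block diagonal matrix $\operatorname{diag}(J_i,D_\eta)$ belongs to $\mathcal C(\tilde\kappa)$, where $\tilde\kappa$ depends only on $\kappa$ and $n$.

Apply Lemma 3.2 to this matrix, with $V$ the range of $G=\binom BE$ and $s=Gd_\eta$. Since $P_V=(G^\top)^+G^\top$, where $+$ denotes the pseudoinverse, we obtain

$$\|J_iBd_\eta\|+\|\pi\|\le C\,\|B^\top J_iBd_\eta+E^\top\pi\|,\qquad C=C(A,B,\kappa).$$

Let first $\eta\to0$ and then $i\to\infty$. By (3.10), (3.2) and (3.6),

$$\|\Delta w\|+\|\pi\|\le C\|B^\top\Delta w+E^\top\pi\|=C\|E^\top a+f_0(x)-f_0(x_\lambda)\| .$$

Since $v_\lambda-v=\pi+a$ and $\|a\|\le\sqrt{2n}\,\varepsilon$, estimate (3.7) follows.

All elements of $\mathcal M(x)$ are non-positive, so (2.1) gives

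$$\mathcal E_\lambda\ge\|[v_\lambda]_+\|_\infty=(\rho(x_\lambda)/\lambda)^k. \tag{3.11}$$

By (3.1) we have $\rho(x_\lambda)\ge\rho(x)/2$, which proves the lower bound in (3.8).

(ii) Combine (1.2) with (3.4) and $\|Ad\|_1\le\sqrt n\,\|A\|\|d\|$.

(iii) By Theorem 2.1, each sequence of penalty solutions with $\bar\varepsilon\to0$ has a subsequence along which $x_\lambda$ converges to some $x\in S$. Apply (3.7) to this $x$, with $w=0$ and $f_0=f$. Since $\varepsilon\le\bar\varepsilon$ and $f$ is continuous, $\mathcal E_\lambda\to0$ along the subsequence. $\square$

**Remark 3.1** Parts (ii) and (iii) contain Theorem 3.1 of [14]. Taking $w=0$ in (3.7) and using (3.9) recovers its Corollary 3.1, now without the rank condition. The essential gain is (3.8), in which neither $\xi$ nor any modulus of continuity appears.

If the remainder is the gradient of a convex function, the Hölder exponent of [14] can be raised.

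**Corollary 3.1** *Assume A2, A3 and (3.6), with $Bx,Bx_\lambda\in U$ and $\lambda\ge\|b+c\|_\infty$. Let $f_0=\nabla F_0$, where $F_0$ is convex on $\mathbb R^m$ and $f_0$ is $\gamma$-Hölder on bounded sets, $0<\gamma\le1$. Then $\mathcal E_\lambda\le C\lambda_e^{-k\gamma/(1+\gamma)}$. If, in addition, $f$ satisfies (1.2) on $X$ with $\xi\ge2$, then*

$$\mathcal E_\lambda\le C\lambda_e^{-k\theta},\qquad\theta=\frac{\xi}{1+\gamma}\cdot\frac{\gamma}{\xi-1}. \tag{3.12}$$

*The constants are independent of $\lambda$ and $k$.*

PROOF. We use the known Hölder form of the Baillon–Haddad inequality [1], and include its short proof. By Theorem 2.1 and A3, both $x$ and $x_\lambda$ lie in a fixed ball of radius $R$ about the origin. Let $\beta>0$ be a Hölder constant for $f_0$ on the ball of radius $3R$. Put

$$N=\|f_0(x)-f_0(x_\lambda)\|,\qquad t=(N/\beta)^{1/\gamma}\le2R .$$

We may assume $N>0$. The convex function $h(s)=F_0(s)-F_0(x)-f_0(x)^\top(s-x)$ is non-negative, and $\|\nabla h(x_\lambda)\|=N$. Moving a distance $t$ from $x_\lambda$ in the direction $-\nabla h(x_\lambda)$ gives

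$$0\le h(x_\lambda)-tN+\frac{\beta t^{1+\gamma}}{1+\gamma}.$$

By convexity of $h$, monotonicity of $w$ and (3.4),

$$\frac{\gamma}{1+\gamma}\beta^{-1/\gamma}N^{1+1/\gamma}\le h(x_\lambda)\le d^\top(f_0(x)-f_0(x_\lambda))\le\varepsilon\|Ad\|_1 .$$

Now bound $\|Ad\|_1$ either by $\|b+c\|_1$ or by means of (3.9), and insert the result in (3.7). The term $\varepsilon$ is absorbed because $\varepsilon\le1$ and $\theta\le1$. $\square$

The factor $\xi/(1+\gamma)$ in (3.12) exceeds 1 unless $\xi=2$ and $\gamma=1$. Since our constants do not depend on $k$, we can also identify the base of the exponential convergence in $k$.

**Corollary 3.2** *Let $f$ satisfy (1.2) on $X$, and let (3.6) hold with $BX\subset U$ and $f_0$ constant. Fix $\lambda$ and let $k\to\infty$. If $\lambda>\rho(x)$, then*

$$(1-o(1))\lambda_e^{-k}\le\mathcal E_\lambda\le C\lambda_e^{-k}.$$

*If $\lambda<\rho(x)$, then $\|x-x_\lambda\|+\mathcal E_\lambda$ does not tend to zero.*

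PROOF. We have $|\rho(x_\lambda)-\rho(x)|\le\|Ad\|_\infty$. If $\lambda>\rho(x)$, then $k\|Ad\|_\infty\to0$ by (3.9), and the bounds follow from (3.11) and (3.8). If $\lambda<\rho(x)$ and $x_\lambda\to x$, then the right-hand side of (3.11) tends to infinity. $\square$

We next show that the hypothesis behind (3.8) cannot be weakened. The vector $g$ below plays the role of a load.

**Theorem 3.2** *Fix $k>0$ and an open convex set $U\subset\mathbb R^m$. For a continuous mapping $f$, the following are equivalent.*

(a) *$f$ is directionally acute on $U$.*

(b) *For every matrix $A$ with $m$ columns there is a constant $C$ with the following property. For all $g,b,c,\lambda$, and all solutions to Problems 1.1 and 2.1 for the mapping $f-g$ with $x,x_\lambda\in U$, one has $\mathcal E_\lambda\le C\lambda_e^{-k}$.*

(c) *The property in (b) holds for every orthogonal $m\times m$ matrix $A$.*

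PROOF. Theorem 3.1(i) with $B=I$, $w=f$ and $f_0=-g$ shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). Given a unit vector $e$, choose an orthogonal matrix $A$ with first row $e^\top$, and let $C$ be its constant. Take $x'\in U$ and $x=x'+te\in U$ with $t>0$. Put $\zeta=A(f(x)-f(x'))$, and fix any $\varepsilon>[\zeta_1]_+$. We construct data for which $x$ is an exact solution and $x'$ is a penalty solution.

For $W>t$ set

$$c=Ax,\qquad b=W\mathbf 1-c,\qquad\lambda=W\varepsilon^{-1/k},$$

where $\mathbf 1=(1,\dots,1)^\top$. Then $\rho(x)=W$ and $\lambda_e^{-k}=\varepsilon$. Let $z=0$ and $z_\lambda=((b+Ax')/\lambda)^k$, so that the entries of $z_\lambda$ lie in $(0,\varepsilon]$. We choose $y$ and $y_\lambda$ with

$$y_\lambda-y=z_\lambda-\zeta \tag{3.13}$$

as follows. For $j\ge2$, take any non-positive $y_j$ and $(y_\lambda)_j$ having the required difference. For $j=1$, take $(y_\lambda)_1=(t/\lambda)^k$. Then (3.13) gives

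$$y_1=\zeta_1+\varepsilon\big((t/W)^k-(1-t/W)^k\big),$$

which is negative for large $W$. Fix such a $W$, and put $g=f(x)-A^\top y$.

Now $(x,y,z)$ solves Problem 1.1 for $f-g$, and $(x',y_\lambda,z_\lambda)$ solves Problem 2.1 for $f-g$. The multiplier at $x$ is unique, as $A$ is invertible. Hence (c) and (3.13) give $\|\zeta\|\le(C+\sqrt m)\varepsilon$. Letting $\varepsilon\downarrow[\zeta_1]_+$, we obtain

$$\|\zeta\|\le(C+\sqrt m)[\zeta_1]_+ .$$

This excludes $\zeta_1<0$. Since $\|\zeta\|=\|f(x)-f(x')\|$ and $\zeta_1=e^\top(f(x)-f(x'))$, we have (1.4) with $\kappa(e)=C+\sqrt m$. Vectors $e$ of other lengths are handled by scaling. $\square$

The constant in Theorem 3.1(i) comes from a compactness argument. For separable mappings, which are typical of finite difference schemes, the best constant can be found exactly.

A nonzero vector of a subspace is called *elementary* if its support is minimal. Up to scaling there are finitely many elementary vectors. Every nonzero vector $\zeta$ of the subspace is a sum of elementary vectors $\zeta'$ that *conform* to it, meaning that $\zeta_i'\zeta_i>0$ whenever $\zeta'_i\ne0$; see [10] or [3, Lemma 2.1]. Such decompositions are a standard tool in proximity theorems for separable optimization [6], and we borrow that technique.

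With $H=\binom AB$, define the following variant of the circuit imbalance measure of [3]:

$$\chi(A,B)=\max\Big\{\frac{\|As\|_1}{|(As)_j|}:\ Hs\text{ is elementary in the range of }H,\ (As)_j\ne0\Big\}.$$

**Theorem 3.3** *Let $f(s)=B^\top w(Bs)-g$, where $w(t)=(w_1(t_1),\dots,w_l(t_l))$ and each $w_i$ is continuous and non-decreasing. For every $x\in S$ and every solution to Problem 2.1, there is $v\in\mathcal M(x)$ with*

$$\|v-v_\lambda\|_\infty\le\chi(A,B)\,\lambda_e^{-k}. \tag{3.14}$$

*For each $A$, $B$ and $k$, no smaller constant is valid for all $w,g,b,c,\lambda$.*

PROOF. Write $\chi=\chi(A,B)\ge1$ and $\Delta w=w(Bx)-w(Bx_\lambda)$. Take $v,\pi,d_\eta$ from Lemma 3.1. For small $\eta$, besides (3.3), we have $\Delta w_i(Bd_\eta)_i>0$ whenever $\Delta w_i\ne0$. If $Hs$ is an elementary vector conforming to $Hd_\eta$, then multiplying (3.2) by $s^\top$ gives

$$\sum_{i=1}^l|\Delta w_i|\,|(Bs)_i|+\sum_{j=1}^{2n}|\pi_j|\,|(Es)_j|=\sum_{i=1}^n(a_{n+i}-a_i)(As)_i . \tag{3.15}$$

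We must bound $(v_\lambda-v)_j=\pi_j+a_j$. If $\pi_j=0$, it lies in $[0,\varepsilon]$. Otherwise $(Ed_\eta)_j\neq0$, and we can choose $s$ as above with $\pi_j(Es)_j>0$. Let $j'=j\pm n$ be the index of the opposite constraint. Separating the corresponding term on the right of (3.15), we find

$$|\pi_j|\le\operatorname{sign}(\pi_j)(a_{j'}-a_j)+(\chi-1)\varepsilon .$$

If $\pi_j>0$, this gives $0<\pi_j+a_j\le\chi\varepsilon$. If $\pi_j<0$, it gives $-(\chi-1)\varepsilon\le\pi_j+a_j\le\varepsilon$. Thus (3.14) holds.

To prove optimality, take an elementary $Hs$ with $(As)_j=1$ and $\|As\|_1=\chi$. Let

$$I=\{i:(As)_i=0\},\qquad L=\{i:(Bs)_i=0\},$$

and let $A_I,B_L$ be the corresponding submatrices of rows. For large $W$, set $\lambda=W$ and $b+c=W\mathbf 1$, with $c_i=0$ for $i\in I$ and $c_j=1$. For the remaining indices, take $c_i=\chi+1$ if $(As)_i>0$, and $b_i=\chi+1$ if $(As)_i<0$. Define

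$$\psi=(b/W)^k-(c/W)^k,\qquad\mu=\psi^\top As,\qquad r=A^\top(\psi-\mu e_j),$$

where $e_j$ is the $j$th unit vector. Then $r^\top s=0$, and $\mu\to\chi$ as $W\to\infty$. In particular, $\mu>0$ for large $W$.

If $A_Is'=0$ and $B_Ls'=0$, then $Hs'$ is a multiple of $Hs$ by minimality of the support, so $r^\top s'=0$. Therefore $\frac12\|B_Ls'\|^2-r^\top s'$ attains its minimum over $\ker A_I$ at some $\tilde s$. At this point

$$r=B_L^\top B_L\tilde s+A^\top\omega$$

for some $\omega$ supported in $I$. Subtracting a multiple of $s$ from $\tilde s$, we may assume that $(A\tilde s)_j=0$.

For $\eta>0$, let $w_i(t)=t/\eta$ for $i\in L$ and $w_i=0$ otherwise. Put

$$x_\lambda=0,\qquad y_\lambda=(c/W)^k-[\omega]_-,\qquad z_\lambda=(b/W)^k,\qquad g=A^\top(z_\lambda-y_\lambda).$$

This triple solves Problem 2.1. At $x=s+\eta\tilde s$ we have

$$f(x)=B_L^\top B_L\tilde s-g=A^\top(-\mu e_j-[\omega]_+).$$

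For small $\eta$, the point $x$ is feasible and its active constraints are exactly the upper ones with indices in $I\cup\{j\}$. Thus $x\in S$ and $\lambda_e=1$. Every $(y,z)\in\mathcal M(x)$ has $z=0$ and $y$ supported in $I\cup\{j\}$, so $y_j=s^\top f(x)=-\mu$. Consequently $\|v-v_\lambda\|_\infty\ge\mu$, which tends to $\chi$.

The same example works for any prescribed value $\varepsilon$ of $\lambda_e^{-k}$: multiply $w$, $g$ and the multipliers by $\varepsilon$, and multiply $\lambda$ by $\varepsilon^{-1/k}$. $\square$

## 4 Examples

We apply the results to two discretizations and then show that Corollary 3.1 is sharp. All three examples are treated analytically.

**Example 4.1 (the $p$-Laplacian).** Consider linear finite elements with zero Dirichlet data on a simplicial mesh in any dimension. Let $B_Tx$ be the gradient on the element $T$, and let

$$f(x)=\sum_T|T|\,B_T^\top\|B_Tx\|^{p-2}B_Tx+\phi(x)-g,\qquad1<p<\infty,$$

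where $\phi(x)=(\phi_i(x_i))_i$ has continuous non-decreasing components. The matrix $A$ is arbitrary; for instance, it may list all partial derivatives on all elements. If $X\ne\emptyset$, then A2 and A3 hold, since $f$ is the gradient of a strictly convex coercive function.

By Lemma 1.1, $f$ has the form (3.6) with $f_0=-g$. Hence $\mathcal E_\lambda$ has exact order $\lambda^{-k}$ for every $p$. For $p>2$ and Lipschitz $\phi$, the estimate of [14] with $\xi=p$ gives only $\lambda^{-k/(p-1)}$, and it requires full row rank.

The estimate for the solution also improves. For $p\ge2$ we have the elementary inequality

$$\big\|\,\|s\|^{p-2}s-\|s'\|^{p-2}s'\big\|\ge\tfrac12\|s\|^{p-2}\|s-s'\| .$$

The second term on the left of (3.7) therefore gives

$$\|B_T(x-x_\lambda)\|\le C\,\|B_Tx\|^{2-p}\lambda_e^{-k}\qquad\text{whenever }B_Tx\ne0 .$$

Thus any slow convergence is confined to the elements on which the exact gradient vanishes.

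**Example 4.2 (slope constraints).** Let $n\ge2$, $h=1/n$, $x\in\mathbb R^{n-1}$ and $x_0=x_n=0$. Put

$$(Ax)_j=(x_j-x_{j-1})/h,\qquad f(x)=A^\top\sigma(Ax)+\phi(x)-g,$$

where $\sigma$ and $\phi$ act componentwise through continuous non-decreasing functions. This is the finite difference form of $-(\sigma(t,u'))'+\phi(t,u)-g$. Theorem 3.3 applies with $B=\binom AI$.

Given $s\ne0$, choose a maximal block of consecutive nodes on which $s$ equals a nonzero constant. The indicator $s'$ of this block satisfies $\operatorname{supp}Hs'\subset\operatorname{supp}Hs$. So every elementary vector is a multiple of such an $Hs'$. Since $As'$ has exactly two nonzero entries, $\pm1/h$, we get $\chi=2$. By (3.14) and (3.15), there is $(y,z)\in\mathcal M(x)$ with

$$\max\big\{\|y-y_\lambda\|_\infty,\ \|z-z_\lambda\|_\infty,\ \|\sigma(Ax)-\sigma(Ax_\lambda)\|_\infty\big\}\le2\Big(\frac{\|b+c\|_\infty}{\lambda}\Big)^k .$$

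This bound is independent of the mesh and of the nonlinearities. If each $\sigma_j$ satisfies (1.2), it also gives

$$\|x-x_\lambda\|_\infty\le\|A(x-x_\lambda)\|_\infty\le(2\bar\varepsilon/\alpha)^{1/(\xi-1)}.$$

This uniformity does not extend to two dimensions. For the corresponding scheme on an $N\times N$ grid, $H\mathbf 1$ is elementary and $A\mathbf 1$ has $4(N-1)$ nonzero entries of equal modulus. Hence $\chi\ge4(N-1)$. By Theorem 3.3, no mesh-independent constant in (3.14) can then serve all nonlinearities.

**Example 4.3 (optimality of the Hölder exponent).** Let $\xi\ge2$, $0<\gamma\le1$ and $\tau=\xi/(1+\gamma)\ge1$. Define the convex set $\Omega=\{x\in\mathbb R^2:x_2\le-|x_1|^\tau\}$ and the convex functions

$$Q(x)=\frac{\operatorname{dist}(x,\Omega)^{1+\gamma}}{1+\gamma},\qquad F(x)=\frac{|x_1|^\xi+|x_2|^\xi}{\xi}-x_2+Q(x).$$

We have $\nabla Q(x)=\|r\|^{\gamma-1}r$, where $r=x-\Pi_\Omega x$ is 1-Lipschitz in $x$. Hence $f=\nabla F$ is $\gamma$-Hölder on bounded sets. It is also $\xi$-monotone on $\mathbb R^2$.

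For $0<t\le1$, the projection of $(t,0)$ onto $\Omega$ is $(s,-s^\tau)$, where $t=s+\tau s^{2\tau-1}$. Thus $r=s^\tau(\tau s^{\tau-1},1)$ and $s\asymp t$, where $\asymp$ denotes two-sided bounds with positive constants. It follows that

$$\partial_1Q(t,0)\asymp t^{\xi-1},\qquad\partial_2Q(t,0)\asymp t^{\tau\gamma}.$$

Take $A=I$, $c=(1,0)^\top$ and $b=(0,1)^\top$. The solution to Problem 1.1 is $x=0$, $y=(0,-1)^\top$, $z=0$, and $\varepsilon=\lambda^{-k}$. For fixed $k$ and large $\lambda$, Problem 2.1 is solved by

$$x_\lambda=\begin{pmatrix}t\\0\end{pmatrix},\qquad y_\lambda=\begin{pmatrix}\varepsilon(1-t)^k\\-1+\varepsilon+\partial_2Q(t,0)\end{pmatrix},\qquad z_\lambda=\begin{pmatrix}\varepsilon t^k\\\varepsilon\end{pmatrix},$$

where $t\in(0,\frac12)$ is the root of

$$t^{\xi-1}+\partial_1Q(t,0)=\varepsilon\big((1-t)^k-t^k\big).$$

This equation gives $t\asymp\varepsilon^{1/(\xi-1)}$. Since $\tau\gamma/(\xi-1)=\theta\le1$, we obtain

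$$\|x-x_\lambda\|\asymp\lambda^{-k/(\xi-1)},\qquad\mathcal E_\lambda\asymp\lambda^{-k\theta}.$$

So the exponents in (3.9) and (3.12) are attained simultaneously, for every admissible $\xi$ and $\gamma$. As $\theta\downarrow\gamma/(1+\gamma)$ when $\xi\to\infty$, the first exponent in Corollary 3.1 cannot be increased either.

## 5 Conclusion

We have shown that the multipliers of the power penalty equation have an error of exact order $\lambda^{-k}$ for directionally acute mappings, with no rank condition on the constraints. These are precisely the continuous mappings for which the estimate holds for every constraint matrix, uniformly in the load and the bounds. We have also found the optimal exponent for locally Hölder gradients of convex functions, and the optimal constant for separable monotone mappings.

Two limitations remain. The necessity result concerns uniform estimates, so an individual problem may converge at the full rate without the angle condition. Also, the constant in (3.7) may depend on the mesh; mesh-independent multiplier bounds were proved only for one-dimensional slope constraints.
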